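\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\PAvg}{PrivAvg}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\denseparagraph}[1]{\smallskip\noindent\textbf{#1}\quad}

\begin{document}

\title{Private Train-and-Pass Learning --\\ One Message per User, Arbitrary Data,\\ and the Exponent 4/3}
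\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blind model averaging learns a differentially private model from one securely summed message per user, but it is proven to reach the centralized model only under strong regularization. Kirschte et al.\ suggested a train-and-pass variant: cohorts of users are averaged one after another, and each user still speaks once. We study how close such protocols come to centralized training on fixed, arbitrarily heterogeneous data. We measure the excess L2-regularized empirical risk for $w$ users in dimension $d$, assuming ideal secure summation and a constant fraction of colluders in each cohort. Centralized private training has error of order $w^{-2}$, whereas guarantees from one-pass stochastic optimization stop at $w^{-1}$.

We make three contributions. First, for every Lipschitz convex loss, fixed regularization and fixed $\eps$, calling the users in random order achieves $\tilde O((d/w)^{4/3})$ once $w$ exceeds a polynomial in $d$. Second, the exponent $4/3$ is optimal. For the hinge-loss SVM on the unit ball, with any fixed regularization $\Lambda<1$, a fixed local data size and at least logarithmic dimension, every statistically private train-and-pass protocol has worst-case error $\tilde\Omega(w^{-4/3})$, whatever its schedule and message length. Third, softmax regression avoids this barrier. For every fixed $\Lambda$ and enough users, it attains the centralized rate up to logarithmic factors and an additive $\tilde O(w^{-2})$ term.
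\end{abstract}

\section{Introduction}

A phone that takes part in distributed training may be reachable only once. Its data may also be unlike that of any other participant. One would nevertheless like to obtain the model that a trusted curator would have trained privately on the union of all data.

Kirschte, Meiser, Ardalan and Mohammadi~\cite{kirschte} approach this goal with \emph{blind model averaging} (BlindAvg), in which noisy local models are combined by a single secure summation. They prove that averaged hinge-loss support vector machines (SVMs) converge to the central SVM if the regularization $\Lambda$ is large, and they exhibit data on which averaging fails if $\Lambda$ is small. As future work they propose \emph{train-and-pass}: one subset of users is averaged, and the result is handed to the next subset. For an individual user, this is still a single message.

Train-and-pass can run stochastic gradient descent, so it converges for every $\Lambda$. However, this treats the $w$ users as samples from a population and incurs a sampling error of order $1/w$. A curator with $n$ points from each user optimizes the same objective with error of order $1/(nw)^2$. The difficulty is that early users must summarize their data before anyone knows where the optimum lies. By the time it is known precisely, almost nobody is left to ask.

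\denseparagraph{Our Work.}
We determine the cost of this conflict as a function of $w$. Section~\ref{sec:p1} presents a protocol for Lipschitz convex losses with exponent $4/3$. Section~\ref{sec:p2} shows that no protocol has a better exponent, already for SVMs. Section~\ref{sec:p3} shows that softmax regression admits the centralized exponent $2$.

\section{Problem Statements \& Contributions}

User $i\in\{1,\dots,w\}$ holds a dataset $D^{(i)}$ of $n$ points. We make no distributional assumption. The loss $\ell(\cdot\,;x)$ of every point is convex and $G$-Lipschitz on $\R^d$. For $\Lambda>0$, let
\[
F_i(f)=\frac1n\sum_{x\in D^{(i)}}\ell(f;x),\quad
\J(f)=\frac1w\sum_{i=1}^wF_i(f)+\frac\Lambda2\norm f^2 .
\]
The central model is $f^*=\arg\min\J$. As in~\cite{kirschte}, the error of a model is $\Delta(f)=\J(f)-\J(f^*)$.

We call a protocol $(\eps,\delta,t)$-private if it is $(\eps,\delta)$-differentially private (DP) as long as a fraction $t$ of each cohort is honest (cf.\ Definition~\ref{def:model}). In all upper bounds, $\eps,\delta\in(0,1)$, $t\in(0,1]$, $w\ge3$, and
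\[
L=\ln(dw),\quad z=\frac{\sqrt{2\ln(1.25/\delta)}}{\eps\sqrt t},\quad N=\frac{z\sqrt{dL}}{n}.
\]
The notation $\tilde O$ hides powers of $L$ and $\ln(1/\delta)$. The centralized benchmark is $\tilde O(G^2d/(\Lambda\eps^2n^2w^2))$~\cite{bst}.

\subsection{Can One Message per User Beat the Sampling Error?}\label{sec:p1}

\denseparagraph{Problem Statement 1.}
The guarantees of Cheu et al.~\cite{cjmp} for sequential cohorts concern i.i.d.\ users and contain a sampling term. Can a protocol that hears each user once get below $1/w$ on the users' actual data, without smoothness or strong regularization?

\denseparagraph{Our Contribution 1.} It can, by a polynomial factor.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a quantity $E=\Theta(dL^3(dL+N))$ such that the following holds if $w\ge E^4$. Some $(\eps,\delta,t)$-private train-and-pass protocol outputs, on every dataset and with probability at least $1-1/w$, a model $\hat f$ with
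\[
\Delta(\hat f)=O\Big(\frac{G^2}{\Lambda}\cdot\frac{L\,E^{2/3}}{w^{4/3}}\Big).
\]
It uses $O(dL^2)$ cohorts, and each message is one vector in $\R^d$. All hidden constants are absolute.
\end{theorem}

For constant $\eps$ and $t$, this reads $\tilde O(\frac{G^2}{\Lambda}(d/w)^{4/3})$ for $w\ge\tilde\Omega(d^8)$.

\subsection{Can Train-and-Pass Match the Central SVM?}\label{sec:p2}

For the SVM, we absorb the label into the point, so $\ell(f;x)=\max(0,1-\inner fx)$, and we scale the data to $\norm x\le1$.

\denseparagraph{Problem Statement 2.}
The protocol of Theorem~\ref{thm:upper} sends short messages on a fixed schedule. Could longer messages or an adaptive schedule close the remaining gap?

\denseparagraph{Our Contribution 2.} They cannot improve the exponent, even under very weak privacy requirements.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $\Lambda,t\in(0,1)$ there are $c_0,w_0>0$ with the following property. Let $w\ge w_0$, $n\le w^{1/4}$, $d\ge8\log_2w+6$, $\eps\le\ln w$ and $\delta\le1/w$. Every $(\eps,\delta,t)$-private train-and-pass protocol has an SVM dataset on which, with probability at least $1/3$,
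\[
\Delta(\hat f)\ge\frac{c_0}{n^{2/3}\,w^{4/3}\ln^3w}.
\]
\end{theorem}

Together, the theorems show that the strong regularization used in~\cite{kirschte} marks a threshold for all train-and-pass protocols.

\begin{corollary}[Regularization threshold]\label{cor:threshold}
Fix $n$, $\Lambda>0$ and $\eps,t\in(0,1)$. Let $\delta=w^{-2}$ and $8\log_2w+6\le d\le(\ln w)^{O(1)}$. The least SVM error that an $(\eps,\delta,t)$-private train-and-pass protocol can guarantee with probability $3/4$ is $\tilde\Theta(w^{-4/3})$ if $\Lambda<1$, and $\tilde O(w^{-2})$ if $\Lambda\ge1$.
\end{corollary}

\subsection{Does SoftmaxReg Face the Same Barrier?}\label{sec:p3}

\denseparagraph{Problem Statement 3.}
For softmax regression (SoftmaxReg), the evidence in~\cite{kirschte} for closeness to the central model is experimental. What can be proven with one message per user?

\denseparagraph{Our Contribution 3.} Train-and-pass attains the exponent $2$ for every $\Lambda$, with the centralized dependence on the dimension.

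\begin{theorem}[Smooth losses]\label{thm:smooth}
Let $\kappa\ge1$. Suppose that every loss is also $\kappa\Lambda$-smooth and has a $(\kappa^2\Lambda^2/G)$-Lipschitz Hessian. There is an absolute constant $C$ such that, if $w\ge C\kappa^5L^4(\kappa^3L^3+N)$, some $(\eps,\delta,t)$-private train-and-pass protocol achieves
\[
\Delta(\hat f)=O\Big(\frac{G^2}{\Lambda}\Big(\frac{dz^2L^3}{n^2w^2}+\frac{\kappa^6L^8}{w^2}\Big)\Big)
\]
on every dataset with probability at least $1-1/w$. It uses $O(\kappa L^2)$ cohorts. Each user evaluates at most two local gradients and sends one vector in $\R^d$. SoftmaxReg on features of norm at most $c$ satisfies the assumptions with $G=\sqrt2c$ and $\kappa=\max(1,c^2/\Lambda)$, for any number of classes.
\end{theorem}

For constant $t$, the first term is the centralized benchmark up to logarithms. It dominates when $z\sqrt d/n\ge\kappa^3L^{5/2}$.

\section{Preliminaries}

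\subsection{Train-and-Pass Protocols}

A mechanism $M$ is $(\eps,\delta)$-DP if $\Pr[M(D)\in A]\le e^\eps\Pr[M(D')\in A]+\delta$ for all events $A$ and all inputs $D,D'$ that differ by replacing one data point.

\begin{definition}[Train-and-pass]\label{def:model}
A protocol proceeds in rounds. Based on its coins and all earlier results, the server selects a cohort $C$ of users who have not yet spoken, an abelian group, and a randomizer $\mathcal R_i$ into this group for each $i\in C$. The randomizers use independent private coins. The server learns $\sum_{i\in C}\mathcal R_i(D^{(i)})$. After the last round it outputs a model.

The protocol is \emph{$(\eps,\delta,t)$-private} if, for every choice that the server can make and every $C'\subseteq C$ with $|C'|\ge t|C|$, the sum $\sum_{i\in C'}\mathcal R_i(D^{(i)})$ is $(\eps,\delta)$-DP.
\end{definition}

BlindAvg is the case of one cohort. Multi-message shuffling is included, because a multiset of messages is a sum of histograms. The definition combines the sequential model of~\cite{cjmp} with the robust privacy of~\cite{bcjm}.

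\subsection{Notation and Concentration}

For the upper bounds we normalize $G=\Lambda=1$, by measuring models in units of $G/\Lambda$ and errors in units of $G^2/\Lambda$. Then $f^*$ lies in the unit ball $\Ball$, and $\Delta(f)\ge\frac12\norm{f-f^*}^2$.

We fix a subgradient of each loss at each model. Let $g_i(y)\in\partial F_i(y)$ be their average over $D^{(i)}$. We write $\avg_X$ for the average over a set $X$ of users and $\avg$ for the average over all users. The sampling error of a family $h=(h_i)$ is
\[
\dev_X(h)=\avg_Xh_i-\avg h_i .
\]

Tail bounds that come from convex moment bounds remain valid for sampling without replacement~\cite{hoeffding,gross}. We use three of them. Let $X$ be a uniformly random $m$-subset and $K\ge1$. Each of the following fails with probability at most $2e^{-K}$.
\begin{itemize}[leftmargin=*]
\item For scalars in $[-2,2]$ with variance $v$, Bernstein's inequality gives $|\dev_X(h)|\le\sqrt{2vK/m}+8K/(3m)$.
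\item For vectors of norm at most $1$, $\norm{\dev_X(h)}=O(\sqrt{K/m})$~\cite{pinelis}.
\item For symmetric $d\times d$ matrices of operator norm at most $1$, $\norm{\dev_X(h)}=O(\sqrt{(K+\ln d)/m})$~\cite{tropp}.
\end{itemize}

\section{Related Work}

\begin{table*}[t]
\caption{\textbf{Dependence of the error on the number of users $w$} for L2-regularized objectives. Logarithms and all other parameters are suppressed. The theorems state the conditions.}
\label{tab:related}
\centering
\begin{tabular}{llll}
\toprule
Protocol & Losses & Data and objective & Error\\
\midrule
Trusted curator~\cite{bst} & Lipschitz convex & arbitrary, empirical & $w^{-2}$\\
BlindAvg~\cite{kirschte} (cf.\ Corollary~\ref{cor:threshold}) & SVM, large $\Lambda$ & arbitrary, empirical & $w^{-2}$\\
Sequential shuffling~\cite{cjmp} & Lipschitz convex & i.i.d.\ users, population & $w^{-1}$\\
\midrule
Train-and-pass (Theorem~\ref{thm:upper}) & Lipschitz convex & arbitrary, empirical & $w^{-4/3}$\\
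Every train-and-pass protocol (Theorem~\ref{thm:lower}) & SVM, $\Lambda<1$ & worst case, empirical & at least $w^{-4/3}$\\
Train-and-pass (Theorem~\ref{thm:smooth}) & SoftmaxReg, every $\Lambda$ & arbitrary, empirical & $w^{-2}$\\
\bottomrule
\end{tabular}
\end{table*}

Table~\ref{tab:related} summarizes the closest results. Securely averaged output perturbation goes back to Jayaraman et al.~\cite{jayaraman}. Cheu et al.~\cite{cjmp} introduced sequentially interactive shuffling for stochastic convex optimization. Their privacy term for strongly convex losses also has exponent $4/3$, but it is an upper bound that is added to the sampling error. Our $w^{-4/3}$ is the total empirical error. Single-pass algorithms with a trusted curator~\cite{fkt,cgt} likewise target the population risk.

\denseparagraph{Lower Bounds.}
Interaction is known to be necessary for convex learning under local DP~\cite{stu,dagan}. These bounds do not cover secure summation with arbitrarily many cohorts. Cheu and Ullman~\cite{cu} showed that learning parities is hard under robust shuffle privacy, and we adapt their hybrid argument. The correlation between parity and majority is a known source of hardness for halfspaces~\cite{kkms}. Our addition is to spread the secret parity over the data of all users, so that the optimum depends on it although it stays hidden until almost everyone has spoken. The assumption $t<1$ matters: without collusion, one shuffle can securely compute any finite function~\cite{begi}.

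\denseparagraph{Optimization Tools.}
Our solver uses control variates as in SVRG~\cite{svrg} and accuracy certificates in the sense of Nemirovski, Onn and Rothblum~\cite{nor}. Our running estimate is a recursive gradient estimator of the kind in~\cite{storm,rootsgd}. Those estimators rely on smoothness and are anchored at points. We anchor the recursion at certificates, which removes the need for smoothness, and we shrink the cohorts as the users run out.

\section{Our Contribution 1: Passing Dual Solutions}\label{sec:upper}

Kirschte et al.\ observe that averaging is exact when the local dual coefficients equal the central ones. Our protocol therefore passes on a recipe from which each user computes nearly central dual coefficients.

A \emph{rule} is a finitely supported probability measure $\lambda$ on models. It assigns to user $i$ a slope and a remainder:
\begin{align*}
g_i^\lambda&=\Ex_{y\sim\lambda}g_i(y),\\
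B_i^\lambda(f)&=\Ex_{y\sim\lambda}\big[F_i(f)-F_i(y)-\inner{g_i(y)}{f-y}\big]\ge0 .
\end{align*}
We write $B_i^y$ if $\lambda$ is the point mass at $y$. For an SVM, $-g_i^\lambda$ is the local model in which $x$ has dual coefficient $\Pr_{y\sim\lambda}[\inner yx<1]$.

\begin{definition}[Good rule]
A rule $\lambda$ is \emph{$\alpha$-good} if $\avg B_i^\lambda(f)\le2\Delta(f)+\alpha$ for all $f\in\Ball$.
\end{definition}

Near the optimum, the remainders of a good rule are nonnegative and small on average. A small sample therefore estimates them well. The slopes are large, so nearly every user has to report one.

\denseparagraph{Schedule.}
Given integers $1\le W_1\le P\le w/4$, put $W_0=0$, $m_1=W_1$, and for $s\ge2$
\[
m_s=\min\big(W_{s-1},\lceil(w-W_{s-1})/2\rceil\big),\quad W_s=W_{s-1}+m_s .
\]
Let $S$ be the first index with $w-W_S\le2P$, and let $\mu_s=\min(W_s,w-W_s)$. Each step doubles $W_s$ or halves $w-W_s$ (rounding down). For large $w$, this gives
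\begin{equation}\label{eq:schedule}
\begin{gathered}
S+1\le4L,\quad P\le w-W_S\le2P,\quad \mu_s\le2m_s,\\
W_{s+1}\le2W_s,\quad \mu_{s+1}\ge\mu_s/3 .
\end{gathered}
\end{equation}
Moreover, $\mu_s/W_s$ is non-increasing.

In Algorithm~\ref{alg:main}, $\PAvg_m[h_i]$ calls the next $m$ users and returns their average of $h_i$ plus privacy noise (cf.\ Section~\ref{sec:setup}). The solver makes $T$ oracle calls and returns a rule. We will ensure $4LTb\le P$, so the users suffice.

\begin{algorithm}[h]
\caption{Train-and-pass with parameters $W_1,P,T,b$}
\label{alg:main}
\begin{algorithmic}
\STATE Order the users uniformly at random; set $u_0\gets0$.
\STATE $\lambda_1\gets$ solver with oracle $y\mapsto y+\PAvg_b[g_i(y)]$
\FOR{$s=1,\dots,S$}
\STATE $\pi_s\gets W_{s-1}/W_s$ \hfill(so $\pi_1=0$)
\STATE $u_s\gets\pi_su_{s-1}+\PAvg_{m_s}[g_i^{\lambda_s}-\pi_sg_i^{\lambda_{s-1}}]$
\STATE $\lambda_{s+1}\gets$ solver with oracle
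\STATE \qquad $y\mapsto y+u_s+\PAvg_b[g_i(y)-g_i^{\lambda_s}]$
\ENDFOR
\STATE \textbf{Result:} $\hat f=\Ex_{y\sim\lambda_{S+1}}y$
\end{algorithmic}
\end{algorithm}

We call the first solver run stage $0$. Every oracle estimates the subgradient $\nabla\J(y)\coloneqq y+\avg g_i(y)$. Let $C_s$ be the cohort that updates $u_s$, let $\nu_s$ be its noise, and put $e_s=u_s-\avg g_i^{\lambda_s}$. By optimality, there are $g_i^*\in\partial F_i(f^*)$ with $\avg g_i^*=-f^*$.

\begin{lemma}[Error decomposition]\label{lem:decomp}
For $1\le s\le S$,
\begin{align*}
W_se_s={}&W_s\dev_{C_1\cup\dots\cup C_s}(g^*)+\sum_{r\le s}W_r\nu_r\\
&+\sum_{r\le s}W_r\dev_{C_r}(g^{\lambda_r}-g^*)\\
&-\sum_{2\le r\le s}W_{r-1}\dev_{C_r}(g^{\lambda_{r-1}}-g^*).
\end{align*}
With probability $1-O(w^{-2})$, the first term has norm $O(\sqrt{L\mu_s})$ for all $s$.
\end{lemma}

The proof is in Appendix~\ref{app:decomp}. The first term is the usual sampling error, and it shrinks again as the cohorts exhaust the users.

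\denseparagraph{Cutting-Plane Solver.}
Let $\zeta=w^{-5}$ and $T=\lceil11dL\rceil$. Let $\mathcal G\subset\Ball$ be a $\zeta$-net of $\Ball$ with at most $w^{6d}$ points. A rule is \emph{admissible} if it has at most $T$ atoms, all in $\mathcal G$, with weights that are multiples of $\zeta$. There are at most $w^{12dT}$ admissible rules.

The solver starts with the body $\Ball$. In step $k$ it takes the centroid $c_k$ of the body and queries a nearest point $y_k\in\mathcal G$. On the answer $\hat g_k$, it intersects the body with $\{f:\inner{\hat g_k}{f-c_k}\le0\}$. After $T$ steps it returns the admissible rule on $y_1,\dots,y_T$ whose weights $p_k$ minimize
\begin{equation}\label{eq:cert}
\max_{f\in\Ball}\sum_kp_k\inner{\hat g_k}{y_k-f}.
\end{equation}

\begin{lemma}[Certificate, cf.~\cite{nor}]\label{lem:cert}
If $5\le T\le w$ and all $\norm{\hat g_k}\le w$, then the minimum of \eqref{eq:cert} is at most $w^{-2}$.
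\end{lemma}

The next lemma makes the gain from small remainders precise. Both lemmas are proven in Appendix~\ref{app:tools}.

\begin{lemma}[Relative deviations]\label{lem:relative}
Consider a population of at most $w$ vectors $h_i\in\R^d$ of norm at most $2$, a uniformly random $m$-subset $X$, and $K\ge6$. With probability at least $1-4(3w)^de^{-K}$, for all $u\in\R^d$ and $\theta\in(0,1]$, both $|\dev_X\inner hu|$ and $\big|\dev_X|\inner hu|\big|$ are at most
\[
\theta\avg|\inner{h_i}u|+\frac{5K}{\theta m}\norm u .
\]
Here $\avg$ and $\dev$ refer to the given population.
\end{lemma}

Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper} by showing that $\lambda_s$ is $O(L\mu_s/W_s^2)$-good. The exponent comes from a balance. About $P$ users never report a slope, which costs $\sqrt P/w$ in the gradient. The solver, which spends these users, reaches a gradient accuracy of about $1/P$. Both equal $w^{-2/3}$ at $P=w^{2/3}$, and the error is the square of this.

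\section{Our Contribution 2: A Matching Lower Bound}

The hard dataset forces the same balance on every protocol. It has two ingredients.

\denseparagraph{Ordinary Points.}
These hold noisy shares of a short secret vector of length $r$. Their noise cancels exactly in the total, so the central SVM tilts towards the secret. However, the shares reveal little about it until all but about $(rw)^2$ users have spoken.

\denseparagraph{Special Points.}
For $n=1$, about an $r$-fraction of the users holds a point next to the margin. The tilt decides which of these become support vectors. Their contributions then move the optimum by about $r$, in a direction given by a hidden bit.

A user who speaks before the secret is known conveys almost nothing about this bit. The reason is the following form of a standard bound for private channels (cf.~\cite{cu}).

\begin{lemma}[Orthogonal signals]\label{lem:channel}
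Let $\mathcal P$ be a distribution on a finite set. Let $\psi_1,\dots,\psi_Q$ be $\pm1$-valued functions that are orthonormal and have mean zero under $\mathcal P$. Let $M$ be $(\eps,\delta)$-DP on one point of this set. If $\tau_j$ is the total variation distance between $M(\mathcal P)$ and $M((1+\psi_j)\mathcal P)$, then
\[
\Big(\frac1Q\sum_j\tau_j^2\Big)^{1/2}\le\frac12\Big(\frac{e^\eps}{\sqrt Q}+\delta\Big).
\]
\end{lemma}

The protocol thus needs a special point among its last $(rw)^2$ users. If $r$ is somewhat below $w^{-2/3}$, there is usually none. Appendix~\ref{app:lower} contains the proofs.

\section{Our Contribution 3: SoftmaxReg at the Central Rate}\label{sec:smooth}

For smooth losses, each rule $\lambda_s$ in Algorithm~\ref{alg:main} is a single model $a_s$. The solver of stage $s$ starts at $a_s$, where $a_0=0$. It makes $T$ steps $y\gets y-\hat g/(1+\kappa)$ and returns the last iterate.

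Smoothness helps in two ways. A gradient difference is now small for every data point, so it needs little privacy noise. In addition, a Taylor expansion at the fixed point $f^*$ controls all adaptively chosen models at once. The dimension then enters the sampling error only logarithmically. Appendix~\ref{app:smooth} proves Theorem~\ref{thm:smooth}.

\section{Setup of Train-and-Pass}\label{sec:setup}

\subsection{Security of the Protocols}

In each call $\PAvg_m[h_i]$, the vector $h_i$ is an average over $D^{(i)}$ of per-point vectors whose norm has a public bound $\Gamma$. Each user adds Gaussian noise of standard deviation $2\Gamma z/(n\sqrt m)$ per coordinate, following the distributed noise addition of~\cite{kirschte}.

A sum over at least $tm$ users has sensitivity $2\Gamma/n$. Its noise has standard deviation at least $(2\Gamma/n)\sqrt{2\ln(1.25/\delta)}/\eps$, so it is $(\eps,\delta)$-DP by the Gaussian mechanism~\cite{dr}. This proves the privacy claims of Theorems~\ref{thm:upper} and~\ref{thm:smooth}. With probability $1-O(w^{-2})$, the noise in every cohort average has norm
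\begin{equation}\label{eq:noise}
O(\Gamma N/m).
\end{equation}

For Theorem~\ref{thm:upper} we take $\Gamma=2$. For Theorem~\ref{thm:smooth} we take $\Gamma=1$ in stage $0$, $\Gamma=\kappa\norm{y-a_s}$ in later oracle calls, and $\Gamma=m_s/W_s+\pi_s\kappa\norm{a_s-a_{s-1}}$ for $C_s$.

\subsection{Threat Model}

Kirschte et al.\ assume that a fraction $t$ of all users is honest. Suppose that this set is fixed independently of the random order. By a Chernoff bound, all cohorts of size at least $(8/t)\ln(w/\delta)$ then have an honest fraction of $t/2$, except with probability $\delta$.

\subsection{User-Level Privacy}

To protect entire local datasets, regard $D^{(i)}$ as one point with loss $F_i$. Theorems~\ref{thm:upper} and~\ref{thm:smooth} then apply with $n=1$. So does Theorem~\ref{thm:lower}, by repeating each user's point. Hence Corollary~\ref{cor:threshold} holds under user-level privacy for any local data size, even one that grows with $w$.

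\section{Limitations \& Discussion}

\denseparagraph{Other Parameters.}
Theorems~\ref{thm:upper} and~\ref{thm:lower} match in the exponent of $w$. They do not determine the dependence on $d$, $n$ or $\eps$. The condition $w\ge\tilde\Omega(d^8)$ and the exact centroids make Theorem~\ref{thm:upper} an asymptotic result. The protocol of Theorem~\ref{thm:smooth} is computationally cheap, but we have not optimized its dependence on $\kappa$, and we report no experiments.

\denseparagraph{Scheduling and Summation.}
The upper bounds need a random order, no dropouts, and ideal summation of real vectors. The lower bound concerns statistical privacy as in Definition~\ref{def:model}. It does not cover servers that keep secret state or run general secure computation.

\denseparagraph{More Messages.}
It remains open how the exponent grows from $4/3$ towards $2$ when each user may speak two or more times.

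\appendices

\section{Proof of Lemma~\ref{lem:decomp} (Error Decomposition)}\label{app:decomp}

\begin{proof}
The update of $u_s$ gives
\begin{align*}
W_se_s={}&W_{s-1}e_{s-1}+W_s\dev_{C_s}(g^{\lambda_s})\\
&-W_{s-1}\dev_{C_s}(g^{\lambda_{s-1}})+W_s\nu_s .
\end{align*}
Substitute $g^\lambda=g^*+(g^\lambda-g^*)$ and sum over the stages. The terms in $g^*$ add up to $\sum_{r\le s}m_r\dev_{C_r}(g^*)$, which is the first term of the lemma.

This term sums the fixed centered vectors $g_i^*-\avg g^*$ over a uniformly random $W_s$-subset. It also equals minus their sum over the complement. Apply the vector tail bound to the smaller of the two sets, and take a union bound over $s$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:cert} and~\ref{lem:relative}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
If some $\hat g_k=0$, put all weight on $y_k$. Otherwise, each cut keeps at most a $(1-1/e)$-fraction of the volume~\cite{grunbaum}, and $(1-1/e)^T<\zeta^d$.

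For each $f\in\Ball$, some point of $(1-\zeta)f+\zeta\Ball$ is therefore removed in some step $k$. For this $k$, we have $\inner{\hat g_k}{c_k-f}\le2\zeta w$, and hence $\inner{\hat g_k}{y_k-f}\le3\zeta w$. By the minimax theorem, some probability vector makes \eqref{eq:cert} at most $3\zeta w$. Rounding it to a probability vector with entries in $\zeta\mathbb Z$ adds at most $2T\zeta w$. The total is at most $5w^{-3}\le w^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relative}]
By homogeneity, let $\norm u=1$, and put $A=\avg|\inner{h_i}u|$. Both $\inner{h_i}u$ and its absolute value lie in $[-2,2]$ and have variance at most $2A$. Except with probability $4e^{-K}$, Bernstein's inequality bounds both deviations by
\[
2\sqrt{AK/m}+\frac{8K}{3m}\le\theta A+\frac{4K}{\theta m}
\]
for all $\theta\in(0,1]$. Take a union bound over a $(1/w)$-net of the sphere with at most $(3w)^d$ points. Passing to an arbitrary unit vector costs at most $6/w\le K/(\theta m)$.
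\end{proof}

\section{Proof of Theorem~\ref{thm:upper} (Upper Bound)}\label{app:upper}

\subsection{Parameters}

Let $C_0,C_1$ be sufficiently large absolute constants. Until the final bound, the constants in $O(\cdot)$ do not depend on them. We use the cutting-plane solver and put
\begin{gather*}
D=dL+N,\quad E=\lceil C_0L^2TD\rceil,\quad W_1=E^2,\\
P=\lceil(Ew)^{2/3}\rceil,\quad b=\Big\lfloor\frac{P}{4LT}\Big\rfloor,\quad \alpha_s=\frac{C_1L\mu_s}{W_s^2},
\end{gather*}
together with $\alpha_0=\alpha_1$. Since $w\ge E^4$, we have $E^3\le P\le w/4$ and $b\ge P/(8LT)$.

Both $\alpha_s$ and $W_s\alpha_s$ are non-increasing for $s\ge1$. By \eqref{eq:schedule}, $\alpha_{s+1}\ge\alpha_s/12$ and $\alpha_s\ge P/w^2$. Moreover,
\begin{equation}\label{eq:params}
\frac{E}{\mu_s}\le\sqrt{\alpha_s},\qquad
\frac Db\le\frac{8E}{C_0P}\le\frac8{C_0}\min(\sqrt{\alpha_s},\alpha_0).
\end{equation}
The first inequality follows from $\mu_s^{3/2}/W_s\ge E$, which holds because either $\mu_s=W_s\ge E^2$ or $\mu_s\ge P$. The last one uses $E/P\le\sqrt P/w$ and $E/P\le E^{-2}$.

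\subsection{A Good Event}

With probability at least $1-1/w$, the norm bound of Lemma~\ref{lem:decomp}, the noise bound \eqref{eq:noise}, and the following three statements all hold.

\emph{(i)} For every $r$, admissible $\lambda$, $u\in\R^d$ and $\theta\in(0,1]$, the vectors $h_i=g_i^\lambda-g_i^*$ satisfy
\[
|\inner{\dev_{C_r}(h)}u|\le\theta\avg|\inner{h_i}u|+O\Big(\frac{TD}{\theta m_r}\Big)\norm u .
\]
All cohort sizes are deterministic, so $C_r$ is a uniformly random subset. Apply Lemma~\ref{lem:relative} with $K=O(TD)$ and a union bound over the admissible rules.

\emph{(ii)} For every solver cohort $X$ of a stage $s\ge1$, every $y\in\mathcal G$ and every $u$, the vectors $h_i=g_i(y)-g_i^{\lambda_s}$ satisfy
\[
|\inner{\dev_X(h)}u|\le10^{-3}\avg|\inner{h_i}u|+O(D/b)\norm u .
\]
To see this, let $U$ be the set of unused users when the solver of stage $s$ starts. Then $|U|\ge Tb$. We apply Lemma~\ref{lem:relative} twice with $\theta=1/3000$.

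First, we compare $U$ with all users. We take $K=O(TD)$ and a union bound over $y$ and all admissible rules. Second, we condition on the execution so far. This fixes $U$ and $\lambda_s$ and leaves $X$ uniform in $U$. We compare $X$ with $U$, with $K=O(D)$ and a union bound over $y$.

In both comparisons the additive term is $O(D/b)\norm u$. The first one also bounds $\avg_U|\inner{h_i}u|$ by $2\avg|\inner{h_i}u|+O(D/b)\norm u$. Adding the two comparisons gives (ii).

\emph{(iii)} For every cohort $X$ of stage $0$ and every $y\in\mathcal G$, we have $\norm{\dev_X(g(y))}=O(\sqrt{D/b})$. This is the vector tail bound with a union bound over $\mathcal G$.

The rest of the proof takes place on this event. Each noise vector has norm at most $1$. Hence $\norm{u_s}\le3S$, all oracle answers have norm at most $w$, and Lemma~\ref{lem:cert} applies. We show by induction that each $\lambda_s$ is $\alpha_s$-good.

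\subsection{The Running Estimate}

Suppose that $\lambda_r$ is $\alpha_r$-good for $1\le r\le s$. We claim that
\begin{equation}\label{eq:running}
|\inner{e_s}{f-f^*}|\le10^{-3}(\Delta(f)+\alpha_s)\quad\text{for all }f\in\Ball .
\end{equation}
Put $B_i^*(f)=F_i(f)-F_i(f^*)-\inner{g_i^*}{f-f^*}\ge0$. Its average is $\Delta(f)-\frac12\norm{f-f^*}^2$. For every rule,
\[
\inner{g_i^\lambda-g_i^*}{f-f^*}=B_i^*(f)-B_i^\lambda(f)+B_i^\lambda(f^*).
\]
The rules $\lambda_r$ and $\lambda_{r-1}$ that occur in Lemma~\ref{lem:decomp} are $12\alpha_r$-good. For them, the absolute values of these inner products thus average to at most $3\Delta(f)+24\alpha_r$. Apply (i) with $u=f-f^*$ and
\[
\theta=\frac{10^{-5}}{S}\cdot\frac{W_s\alpha_s}{W_r\alpha_r}\le\frac{10^{-5}}S .
\]
After division by $W_s$, each of the at most $2S$ terms in the last two sums of Lemma~\ref{lem:decomp} contributes at most
\[
\frac{10^{-5}}S\big(3\Delta(f)+24\alpha_s\big)+O\Big(\frac{STD\,W_r^2\alpha_r}{m_rW_s^2\alpha_s}\Big)\norm u .
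\]
Here $W_r^2\alpha_r/(m_rW_s^2\alpha_s)=\mu_r/(m_r\mu_s)\le2/\mu_s$.

The noise terms contribute $O(SN/\mu_s)\norm u$ in total, since $W_r/m_r\le2W_r/\mu_r\le2W_s/\mu_s$. The first term of Lemma~\ref{lem:decomp} contributes $O(\sqrt{\alpha_s/C_1})\norm u$. By \eqref{eq:params}, $L^2TD/\mu_s\le\sqrt{\alpha_s}/C_0$. Altogether, $|\inner{e_s}u|$ is at most
\[
48\cdot10^{-5}(\Delta(f)+\alpha_s)+O(C_0^{-1}+C_1^{-1/2})\sqrt{\alpha_s}\norm u .
\]
Since $\sqrt{\alpha_s}\norm u\le\alpha_s+\Delta(f)$, this proves \eqref{eq:running}.

\subsection{The Next Rule}

For $y,f\in\Ball$, define
\[
\Psi(y,f)=\avg B_i^y(f)+\tfrac12\norm{y-f}^2+\Delta(y).
\]
All three summands are nonnegative, and
\begin{equation}\label{eq:psi}
\inner{\nabla\J(y)}{y-f}=\Psi(y,f)-\Delta(f).
\end{equation}
We claim that each answer $\hat g$ to a query $y$ in stage $s$ satisfies, for all $f\in\Ball$,
\begin{equation}\label{eq:oracle}
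|\inner{\hat g-\nabla\J(y)}{y-f}|\le\frac{\Psi(y,f)+\Delta(f)+\alpha_s}{100}.
\end{equation}

For $s=0$, statement (iii), \eqref{eq:noise} and \eqref{eq:params} give $\norm{\hat g-\nabla\J(y)}^2=O(D/b)=O(\alpha_0/C_0)$. The claim follows from $\sqrt{\alpha_0}\norm{y-f}\le\alpha_0+\Psi(y,f)$.

For $s\ge1$, the error $\hat g-\nabla\J(y)$ is the sum of $e_s$, the deviation in (ii), and noise of norm $O(D/b)$. By \eqref{eq:running}, applied to $y$ and to $f$,
\[
|\inner{e_s}{y-f}|\le10^{-3}(\Psi(y,f)+\Delta(f)+2\alpha_s).
\]
The vectors in (ii) satisfy
\[
\inner{h_i}{y-f}=B_i^y(f)+B_i^{\lambda_s}(y)-B_i^{\lambda_s}(f).
\]
As $\lambda_s$ is $\alpha_s$-good, $\avg|\inner{h_i}{y-f}|\le2(\Psi(y,f)+\Delta(f)+\alpha_s)$. Finally, \eqref{eq:params} gives $O(D/b)\norm{y-f}\le10^{-3}(\alpha_s+\Psi(y,f))$. These bounds add up to at most the right side of \eqref{eq:oracle}.

Now average \eqref{eq:psi} and \eqref{eq:oracle} with the weights of $\lambda_{s+1}$. Lemma~\ref{lem:cert} yields
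\[
0.99\Ex_{y\sim\lambda_{s+1}}\Psi(y,f)\le w^{-2}+1.01\Delta(f)+0.01\alpha_s .
\]
Since $w^{-2}\le\alpha_s/P$, we obtain
\begin{equation}\label{eq:next}
\Ex_{y\sim\lambda_{s+1}}\Psi(y,f)\le2\Delta(f)+\alpha_s/12 .
\end{equation}
The left side is at least $\avg B_i^{\lambda_{s+1}}(f)$. Hence $\lambda_{s+1}$ is $\alpha_{s+1}$-good for $0\le s<S$. This gives both the base case and the induction step.

For $s=S$ and $f=f^*$, \eqref{eq:next} and convexity give
\[
\Delta(\hat f)\le\alpha_S\le8C_1LP/w^2=O(LE^{2/3}w^{-4/3}).
\]
The number of cohorts is $S+(S+1)T=O(dL^2)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:channel}]
Let $M_x$ be the output law on input $x$, and fix an input $x_0$. By DP, $M_x$ is the sum of $\min(M_x,e^\eps M_{x_0})$ and a measure of mass at most $\delta$. The first part has a density $\phi_x\in[0,e^\eps]$ with respect to $M_{x_0}$. Hence
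\[
2\tau_j\le\int\big|\Ex_{x\sim\mathcal P}\psi_j(x)\phi_x(o)\big|\,dM_{x_0}(o)+\delta .
\]
For every $o$, Bessel's inequality gives $\sum_j(\Ex_x\psi_j(x)\phi_x(o))^2\le e^{2\eps}$. Minkowski's inequality finishes the proof.
\end{proof}

We turn to the theorem. Notation is local to this appendix. The symbol $o(1)$ refers to $w\to\infty$ for fixed $\Lambda$ and $t$, uniformly in the other parameters.

\subsection{The Hard Datasets}

Fix $a$ with $a^2<\Lambda<a$. Fix $\rho>0$ with $a^2+\rho^2\le1$ and $(\Lambda/a)^2+2\rho^2\le1$. Let $k$ be the least odd integer with $k\ge4\log_2w$. We use the $2k+2\le d$ coordinates $\R\times\R^{2k}\times\R$ and set all others to zero. For a small constant $\gamma=\gamma(\Lambda,t)>0$, put
\begin{gather*}
q=\frac\gamma k\Big(\frac nw\Big)^{2/3},\quad r=\frac{8kq}{\rho n},\quad\sigma=\frac{\rho}{4\sqrt{2k}},\\
m=\Big\lceil\frac{r^2w^2}{\sigma^2}\Big\rceil,\quad m'=\Big\lceil\frac{m+1}{1-t}\Big\rceil .
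\end{gather*}
Then $qm'\le2048\gamma^3/(\rho^4(1-t))+o(1)$. We choose $\gamma$ such that $qm'\le1/20+o(1)$. We also have $m'<w$ for large $w$. Since $n\le w^{1/4}$, we have $wq^2=o(1)$.

Let $\omega\in\{\pm1\}$ be the hidden bit. Draw a uniformly random $k$-subset $V$ of $\{1,\dots,2k\}$, and let $v=\mathbf 1_V/\sqrt k$. There are $Q\ge2^k\ge w^4$ such subsets. Draw independent $\xi_i\sim\mathcal N(0,\sigma^2I_{2k})$ and form the shares
\[
s_i=rv+\xi_i-\avg\xi .
\]
User $i$ receives $n$ copies of $(a,s_i,0)$, with $s_i$ clipped to norm $\rho$. Independently with probability $q$, the user is \emph{special}. In that case its first point is replaced by
\[
\Big(\frac\Lambda a,\ \frac{\rho\chi}{\sqrt{2k}},\ \rho y\Big),\qquad y=\omega\prod_{j\in V}\chi_j,
\]
for a fresh uniform $\chi\in\{\pm1\}^{2k}$. All points have norm at most $1$.

\subsection{The Optimum Reveals the Bit}

With probability $1-o(1)$, at most $2qw$ users are special and no share is clipped. For the latter, note that $r=o(1)$ and that Gaussian concentration gives $\Pr[\norm{s_i-rv}>\rho/2]\le e^{-k}$. Assume both events.

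Without special points, the optimum would be $f^\circ=(a,rv,0)/\Lambda$. Indeed, all margins at $f^\circ$ are at most $(a^2+r\rho)/\Lambda<1$, and $\Lambda f^\circ$ is the average point. The replacements change $\J$ by a $(4q/n)$-Lipschitz function. By strong convexity, $\norm{f^*-f^\circ}\le4q/(\Lambda n)$.

At $f^\circ$, a special point has margin
\[
1+\frac{r\rho}{\sqrt2\Lambda k}\sum_{j\in V}\chi_j=1+\frac{4\sqrt2\,q}{\Lambda n}\sum_{j\in V}\chi_j .
\]
The sum is an odd integer. So at $f^*$, the margin is below $1$ if the sum is negative, and above $1$ otherwise. Stationarity in the last coordinate gives
\[
f^*_{\mathrm{last}}=\frac{\rho}{\Lambda nw}\sum_{\text{special}}y\cdot\mathbf 1\Big[\sum_{j\in V}\chi_j<0\Big].
\]
Given $V$, the users contribute independently to this sum. Each has variance at most $q$ and mean $q\omega\beta$, where
\[
\beta=2^{-k}\sum_{j>k/2}(-1)^j\binom kj,\quad|\beta|=2^{-k}\binom{k-1}{\frac{k-1}2}\ge\frac1{3\sqrt k}.
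\]
Since $k/(wq)=o(1)$, Chebyshev's inequality shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:signal}
\omega\sgn(\beta)f^*_{\mathrm{last}}\ge\frac{\rho q}{6\Lambda n\sqrt k}.
\end{equation}

\subsection{The Output Does Not Reveal the Bit}

We may assume that every user speaks, by appending a cohort that sends zeros. Number the \emph{positions} $1,\dots,w$ in speaking order, breaking ties within a cohort by identity. Given $V$, the local datasets are exchangeable, and each cohort is chosen before its data is read. We may therefore deal the data to positions instead of identities without changing the law of the output.

In hybrid $j\in\{0,\dots,w\}$, special points at positions up to $j$ have a uniform sign $y$ that is independent of everything else. Hybrid $0$ is the real experiment, and hybrid $w$ does not depend on $\omega$. Hybrids $j-1$ and $j$ differ only if position $j$ is special. Their outputs are thus within total variation distance $q$, and we use this bound for $j>w-m'$.

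Now let $j\le w-m'$, and condition on position $j$ being special. Let $C$ be its cohort, and let $l<j$ be the number of users who speak before $C$.

\emph{An honest subset.} Let $C'$ consist of $j$ and the first $\lceil t|C|\rceil-1$ non-special positions of $C$. This is possible unless more than $(1-t)|C|$ other positions of $C$ are special. Their indicators are independent of the history that determined $C$. By Markov's inequality, the construction fails with probability at most $q/(1-t)$. The failure event is the same in both hybrids.

\emph{Many shares remain unread.} Given $V$, the indicators, and the data and execution before $C$, the remaining shares are exchangeable. We may thus hand $s_{l+1},\dots,s_{l+|C'|}$ to $C'$ and deal the others in order. Since $|C|\le w-l$ and $w-l\ge m'$,
\[
w-l-|C'|\ge(1-t)(w-l)-1\ge m .
\]
So $C'$ and all earlier users hold only shares among $s_1,\dots,s_{w-m}$.

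\emph{These shares hide $V$.} Let $\Omega$ consist of the unclipped shares $s_1,\dots,s_{w-m}$, all indicators, the server's coins, and the coins and special points of the first $l$ positions. The pair $(V,\Omega)$ has the same law in both hybrids.

As $l<j$, the variable $\Omega$ depends on $V$ only through the shares. Given $V$, these are Gaussian, each with mean $rv$, and with joint covariance $\sigma^2(I_{w-m}-\mathbf 1\mathbf 1^\top/w)\otimes I_{2k}$. Let $\Ex_0$ refer to the law of $\Omega$ in which the shares have mean zero. Let $Z_V$ be the density of $\Omega$ given $V$ with respect to this law. The second moment of a Gaussian likelihood ratio gives
\begin{equation}\label{eq:chisq}
\Ex_0Z_V^2=\exp\Big(\frac{r^2}{\sigma^2}\cdot\frac{(w-m)w}{m}\Big)\le e .
\end{equation}

\emph{A private channel.} The value of $\Omega$ determines $C'$, its randomizers, and all its data except the special point at position $j$. Let $Y$ be the sum of the messages of $C'$. By Definition~\ref{def:model}, $Y$ is an $(\eps,\delta)$-DP function of that point, and this channel does not depend on $V$.

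In hybrid $j$, the pair $(\chi,y)$ is uniform. In hybrid $j-1$, it has density $1+\psi_V$ with $\psi_V=\omega y\prod_{i\in V}\chi_i$. These functions are orthonormal and have mean zero. Let $\tau(V,\Omega)$ be the total variation distance between the two laws of $Y$, and let it be $0$ if $C'$ does not exist.

Given $(V,\Omega,Y)$, the rest of the execution has the same law in both hybrids, because no member of $C'$ speaks again. The distance between the outputs is therefore at most $q/(1-t)+\Ex\tau(V,\Omega)$. By the Cauchy--Schwarz inequality, \eqref{eq:chisq} and Lemma~\ref{lem:channel},
\[
\Ex\tau=\Ex_V\Ex_0[Z_V\tau]\le\frac{\sqrt e}2\Big(\frac{e^\eps}{\sqrt Q}+\delta\Big)\le\frac2w .
\]

\emph{Conclusion.} Undoing the conditioning multiplies this distance by $q$. Summing over $j$, the outputs of hybrids $0$ and $w$ are within distance
\[
qm'+wq\Big(\frac q{1-t}+\frac2w\Big)\le\frac1{20}+o(1).
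\]
For one of the two values of $\omega$, the event $\omega\sgn(\beta)\hat f_{\mathrm{last}}\le0$ has probability at least $1/2$ in hybrid $w$. For this $\omega$ and large $w$, that event and \eqref{eq:signal} hold together with probability at least $1/3$ in the real experiment. In that case,
\[
\Delta(\hat f)\ge\frac\Lambda2\Big(\frac{\rho q}{6\Lambda n\sqrt k}\Big)^2=\frac{\rho^2\gamma^2}{72\Lambda k^3\,n^{2/3}w^{4/3}} .
\]
By averaging, some fixed dataset has this error with probability at least $1/3$ over the coins of the protocol.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:threshold} (Regularization Threshold)}

For $\Lambda<1$, combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. The case $\Lambda\ge1$ is a quantitative form of the argument in~\cite{kirschte}. All hinge losses are affine on the ball of radius $1/\Lambda$, which contains $f^*$. Hence $f^*=\bar x/\Lambda$ for the average point $\bar x$, and $\Delta(f)=\frac\Lambda2\norm{f-f^*}^2$ on this ball. One cohort releases $\bar x$ with noise as in \eqref{eq:noise}. Dividing by $\Lambda$ and projecting onto the ball gives the error $O(N^2/(\Lambda w^2))$.\hfill$\square$

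\section{Proof of Theorem~\ref{thm:smooth} (Smooth Losses)}\label{app:smooth}

\subsection{Parameters and a Good Event}

After normalization, each loss is $\kappa$-smooth and has a $\kappa^2$-Lipschitz Hessian. We choose large absolute constants $C_1,C_2,C_3,C$ in this order. We use the solver of Section~\ref{sec:smooth} with
\begin{gather*}
H=C_3(\kappa^3L^4+LN),\quad W_1=b=\lceil C_2\kappa^2LH\rceil,\\
T=\lceil2\kappa L\rceil,\quad P=\lceil4L\rceil Tb,\quad R_s=C_1\frac{\sqrt{L\mu_s}+H}{W_s}.
\end{gather*}
The assumption on $w$ gives $P\le w/4$ and $2Tb/w\le H/b$. By \eqref{eq:schedule}, we have $2m_s\ge\mu_s\ge b$ and $R_s/4\le R_{s+1}\le R_s$. Also $R_1\le1/(200\kappa^2)$.

For a cohort $X$, put $\delta_X(y)=\dev_X(g(y)-g^*)$. We apply the matrix tail bound to the fixed Hessians $\nabla^2F_i(f^*)$ and expand the gradients at $f^*$. With probability $1-O(w^{-2})$, for all cohorts $X$ and all $y$,
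\begin{equation}\label{eq:taylor}
\norm{\delta_X(y)}\le O\big(\kappa\sqrt{L/|X|}\big)\norm{y-f^*}+\kappa^2\norm{y-f^*}^2 .
\end{equation}

In stage $0$, each cohort is, given the past, uniform among the unused users. Their mean gradient differs from that of all users by at most $2Tb/w$. So with probability $1-O(w^{-2})$, all oracle errors of stage $0$ have norm at most
\begin{equation}\label{eq:pilot}
O(\sqrt{L/b})+H/b+O(N/b)\le R_1/2 .
\end{equation}
We assume \eqref{eq:noise}, \eqref{eq:taylor}, \eqref{eq:pilot} and the norm bound of Lemma~\ref{lem:decomp}. Together they hold with probability at least $1-1/w$.

\subsection{Induction over the Stages}

Let $\eta=1/(1+\kappa)$, so that $(1-\eta)^T\le1/w$. Smoothness and the inequality $\norm{\nabla\J(y)}^2\ge2\Delta(y)$ give
\begin{equation}\label{eq:gd}
\Delta(y-\eta\hat g)\le(1-\eta)\Delta(y)+\tfrac\eta2\norm{\hat g-\nabla\J(y)}^2 .
\end{equation}
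We show that $\Delta(a_s)\le R_s^2/2$, which implies $\norm{a_s-f^*}\le R_s$. Since $\Delta(0)\le1/2$, \eqref{eq:pilot} and \eqref{eq:gd} give $\Delta(a_1)\le R_1^2/8+1/(2w)\le R_1^2/2$.

Suppose that the claim holds up to $s$. The models used by a cohort $C_r$ with $r\le s$ lie within $4R_r$ of $f^*$. We bound the sums in Lemma~\ref{lem:decomp} by \eqref{eq:taylor} and \eqref{eq:noise}. The linear parts of \eqref{eq:taylor} contribute
\[
\sum_rO\big(\kappa\sqrt{L/m_r}\,W_rR_r\big)=O\big(C_1(\kappa L^2+H/\sqrt{C_2})\big).
\]
The quadratic parts contribute
\[
\sum_rO(\kappa^2W_rR_r^2)=O\big(C_1^2(\kappa^2L^2+H/C_2)\big).
\]
The noise contributes
\[
\sum_rO\big(N+N\kappa W_rR_r/m_r\big)=O(LN).
\]
By the choice of constants, the total is at most $H$. Hence $W_s\norm{e_s}\le O(\sqrt{L\mu_s})+H$, and so $\norm{e_s}\le R_s/20$.

Consider a query $y$ of stage $s$ with $\Delta(y)\le R_s^2/2$. Its oracle error is the sum of $e_s$, $\delta_X(y)$, $-\delta_X(a_s)$, and noise of norm $O(N\kappa R_s/b)$. Each of the last three has norm at most $R_s/100$, so the error is at most $R_s/8$. By \eqref{eq:gd}, the next iterate again satisfies $\Delta\le R_s^2/2$. After $T$ steps,
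\[
\Delta(a_{s+1})\le\frac{R_s^2}{128}+\frac{R_s^2}{2w}\le\frac{R_s^2}{32}.
\]
For $s<S$, this is at most $R_{s+1}^2/2$, which completes the induction.

Finally, $L\mu_S\le2LP=O(\kappa^3L^4H)=O(H^2)$ and $W_S\ge w/2$. Therefore
\[
\Delta(\hat f)\le R_S^2=O\Big(\frac{H^2}{w^2}\Big)=O\Big(\frac{\kappa^6L^8+dz^2L^3/n^2}{w^2}\Big).
\]
The number of cohorts is $S+(S+1)T=O(\kappa L^2)$.

\subsection{SoftmaxReg Satisfies the Assumptions}

The softmax cross-entropy loss is convex and $\sqrt2c$-Lipschitz~\cite{kirschte}. Along a direction $U$ of Frobenius norm $1$, its second and third derivatives are the variance and the third central moment of the entries of $Ux$ under the softmax probabilities. These entries lie in an interval of length $\sqrt2c$. The two derivatives are thus at most $c^2/2$ and $c^3/\sqrt2$ in absolute value.

A symmetric multilinear form on a Euclidean space attains its norm on the diagonal, so the Hessian is $(c^3/\sqrt2)$-Lipschitz. For $G=\sqrt2c$ and $\kappa=\max(1,c^2/\Lambda)$, we have $c^2/2\le\kappa\Lambda$ and $c^3/\sqrt2\le\kappa^2\Lambda^2/G$.\hfill$\square$

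\end{document}
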